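# The Price of a Soft Physics-informed Penalty is an Affine Invariant of the Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differential equation can enter a regression problem as a hard constraint or as a soft penalty. In a linear class of finite dimension, the two are known to satisfy the same error bound once the penalty parameter exceeds a threshold. We ask (I) how large the parameter must really be, and (II) what is lost below that size. We answer both questions for polynomials of degree $p$ on a piecewise analytic convex body $K\subset\mathbb R^d$, and elliptic equations with constant coefficients. For (I), a fixed parameter suffices if $K$ is an ellipsoid and the operator is homogeneous. In every other case the parameter must be exponentially large in $p$. For (II), with a homogeneous operator and a fixed or subexponentially growing parameter, the ratio of the two squared errors converges to an explicit affine invariant $\beta(K)$ that does not depend on the equation. We prove the sharp inequalities $1\le\beta(K)\le d$. Only ellipsoids attain the first, and the cube attains the second.

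## 1. Introduction

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body, let $X$ follow the uniform distribution $\mu$ on $K$, and let $Y=u^\star(X)+Z$. The noise $Z$ is centred, independent of $X$, and has variance $\sigma^2\in(0,\infty)$. Suppose that $u^\star$ lies in the space $\Pi_p$ of polynomials of total degree at most $p$, and is known to solve a linear equation $\mathscr Du^\star=g$. Write $\|\cdot\|$ for the norm of $L_2(\mu)$. From $n$ independent copies of $(X,Y)$ one can form the softly penalised estimator

$$\hat h_\lambda=\operatorname*{arg\,min}_{h\in\Pi_p}\ \frac1n\sum_{i=1}^n(h(X_i)-Y_i)^2+\lambda\|\mathscr Dh-g\|^2,$$

or the hard-constrained estimator $\hat h_\infty$, which is least squares over $\{h\in\Pi_p:\mathscr Dh=g\}$.

Let $q=\dim\Pi_p$, and let $k$ be the dimension of the kernel of $\mathscr D$ in $\Pi_p$. Marcondes [19] proved, for any linear class of finite dimension, that both estimators obey the same error bound of order $\sqrt{k/n}$ provided that

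$$\lambda\ge\frac{\kappa_0^2\epsilon_0}{16}\cdot\frac{q-k}{c_{\mathscr D}^2\,k}.\tag{1.1}$$

Here $\kappa_0,\epsilon_0$ are small-ball constants, and $c_{\mathscr D}$ is an average of the nonzero singular values of $\mathscr D$ on the class. The class is fixed in [19], and $c_{\mathscr D}$ is not estimated there. Letting the degree grow raises two questions.

**(I):** *How fast must $\lambda$ grow with $p$ for the soft penalty to be as accurate as the hard constraint?*

**(II):** *When $\lambda$ grows more slowly, or is fixed, what is the ratio of the actual errors?*

Both answers are governed by the shape of $K$. For Laplace's equation on a ball, the ratio of the squared errors tends to $1$ for every fixed $\lambda>0$. On a cube it tends to $d$, and no power of $p$ is a large enough $\lambda$ to improve this.

### 1.1. The statistics of soft penalties

Rates for physics-informed regression have been obtained through effective dimensions of kernels [4, 10] and through the dimension of the constraint set [16]. Doumèche [9] proved minimax rates in Sobolev classes, where an exact elliptic equation reduces the dimension from $d$ to $d-1$. Gogolashvili [12] proved minimax rates when the kernel and the operator have a common eigenbasis. These results hold up to constant factors, so they cannot tell whether a soft penalty is asymptotically efficient. We determine the limit of the normalised error itself.

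### 1.2. Polynomial solutions of elliptic equations

The singular values of $\mathscr D$ on $\Pi_p$ also appear in embedded Trefftz methods, which compute the kernel by a singular value decomposition [18]. Stocker and Voulis [24] prove a local stability bound for such a method that degrades exponentially in $p$. Their experiments suggest algebraic decay, and they leave the true dependence open. We show that the smallest nonzero singular value of $\Delta$ is exponentially small on every convex polytope.

On an ellipsoid, the Dirichlet problem for $\Delta$ with polynomial data has a polynomial solution. Khavinson and Shapiro [15] conjectured that this property characterises ellipsoids. Our characterisation is in the same spirit, but we neither use nor prove their conjecture.

### 1.3. Inscribed ellipses

Sarantopoulos [22] bounded derivatives of polynomials by restricting them to ellipses inscribed in $K$. Burns, Levenberg and Ma'u [5, 6] described the Siciak extremal function of $K$ by such ellipses. With Révész [7], they identified the resulting metric with that of Baran [1] and computed the equilibrium measure of $K$. Contact points of extremal ellipses are studied in [7, 20].

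We use these results in the interior of $K$, and study the corresponding metric on the boundary. Our comparison of the two follows the idea of Santaló's formula, as used by Croke [8]. Our dimension counts follow the phase-space principle of Landau [17]. Solutions that decay away from a hyperplane were used for statistical lower bounds in [9].

### 1.4. Main contributions

- We prove a Weyl law for the exponentially small singular values of an elliptic operator on $\Pi_p$.
- We identify its constant with half the mean number of contact points of extremal inscribed ellipses. This gives sharp bounds for the constant and a characterisation of ellipsoids.
- We deduce answers to **(I)** and **(II)**, assuming only a second moment of the noise.

### 1.5. Paper structure

Section 2 states the main results. Section 3 treats the threshold and computes examples. Sections 4 and 5 discuss the scope of the results, and Section 6 contains the proofs.

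## 2. Exact errors in polynomial classes

### 2.1. The domain and the equation

The following two assumptions are in force throughout.

**Assumption 2.1.** After a translation, $K=\{x\in U:\phi_1(x)\ge0,\dots,\phi_I(x)\ge0\}$. Here $U$ is an open convex neighbourhood of $K$, and each $\phi_i$ is concave and real-analytic on $U$, with $\phi_i(0)>0$.

This covers polytopes, ellipsoids, cylinders and their finite intersections. Call $x\in\partial K$ *regular* if $K$ coincides near $x$ with one of the sets $\{\phi_i\ge0\}$. The regular points form an analytic hypersurface $S$, and $\partial K\setminus S$ has dimension at most $d-2$. We write $T_x$ for the tangent space at $x\in S$.

**Assumption 2.2.** $\mathscr D=P(\partial)$, where $P$ is a real polynomial of degree $2m\ge2$ whose leading homogeneous part $P_{2m}$ has no zero in $\mathbb R^d\setminus\{0\}$.

Let $\ell$ be the lowest degree of a monomial of $P$, so that $\mathscr D$ is homogeneous exactly when $\ell=2m$. The lowest-order part of $\mathscr D$ maps the forms of degree $j+\ell$ onto those of degree $j$. Hence $\mathscr D\Pi_p=\Pi_{p-\ell}$, and

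$$k=\ell\,\frac{p^{d-1}}{(d-1)!}+O(p^{d-2}).\tag{2.1}$$

### 2.2. Singular values

Let $0=s_1=\dots=s_k<s_{k+1}\le\dots\le s_q$ be the singular values of $\mathscr D$ on $\Pi_p$, with the norm of $L_2(\mu)$ on both sides. The constant in (1.1) is given by $c_{\mathscr D}^{-2}=(q-k)^{-1}\sum_{j>k}s_j^{-2}$, so

$$s_{k+1}\le c_{\mathscr D}\le\sqrt q\,s_{k+1}.\tag{2.2}$$

The squared error of $\hat h_\lambda$ is close to $\sigma^2k_\lambda/n$ (Lemma 6.9), where

$$k_\lambda=\sum_{j=1}^q(1+\lambda s_j^2)^{-2},\qquad k_\infty=k.$$

### 2.3. An affine invariant

Let $\mathcal E$ be the set of maps $E(\theta)=a_0+a\cos\theta+b\sin\theta$ with $E(\mathbb R)\subset K$. We call them inscribed ellipses, and allow them to degenerate. The set $\mathcal E$ is compact and convex in $\mathbb R^{3d}$. For $x\in K$ put

$$B_x=\{E'(0):E\in\mathcal E,\ E(0)=x\}.$$

If $x$ is an interior point, $B_x$ is a symmetric convex body in $\mathbb R^d$. If $x\in S$, it is a symmetric convex body in $T_x$. In each case $B_x^\circ$ denotes its polar in that space, and $|B_x^\circ|$ the volume of the polar. Define

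$$\Sigma=\{(x,\xi):x\in S,\ \xi\in B_x^\circ\},\qquad|\Sigma|=\int_S|B_x^\circ|\,dS(x),\qquad\beta(K)=\frac{(d-1)!}{2(2\pi)^{d-1}}\,|\Sigma|.$$

The number $|\Sigma|$ is a symplectic volume in the cotangent bundle of $S$, so $\beta$ is affinely invariant. It is the Holmes–Thompson area of $\partial K$ for the metric with unit balls $B_x$, divided by the area of the unit sphere.

Informally, this quantity appears for the following reason. A solution that oscillates with frequency $p\xi$ along the boundary can decay within distance $1/p$ of it. Polynomials resolve the much finer scale $p^{-2}$ in the normal direction, so only the tangential oscillation uses up degree. Bernstein's inequality on inscribed ellipses then limits $\xi$ to $B_x^\circ$.

### 2.4. Statement of main results

In the statistical statements $K$, $\mathscr D$ and the law of $Z$ are fixed, $u^\star\in\Pi_p$ may vary with $p$, and

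$$p\to\infty,\qquad\frac n{p^{2d}\log p}\to\infty.\tag{2.3}$$

**Theorem 2.3.** *Assume (2.3), and let $\lambda=\lambda_p$ satisfy $\inf_p\lambda_p>0$ and $\log\lambda_p=o(p)$. Then, in probability,*

$$\frac{(d-1)!\,n}{\sigma^2p^{d-1}}\|\hat h_\lambda-u^\star\|^2\to2m\,\beta(K),\qquad\frac{(d-1)!\,n}{\sigma^2p^{d-1}}\|\hat h_\infty-u^\star\|^2\to\ell.$$

*In particular, for homogeneous $\mathscr D$ the ratio of the squared errors tends to $\beta(K)$.*

**Theorem 2.4.** *We have $1\le\beta(K)\le d$, and $\beta(K)=1$ if and only if $K$ is an ellipsoid. Every polytope has $\beta(K)\ge(d+1)/2$. The simplex has $\beta=(d+1)/2$, and the cube has $\beta=d$.*

Theorem 2.3 rests on an abrupt transition in the singular values.

**Theorem 2.5.** *Let*

$$N_p=2m\,\beta(K)\frac{p^{d-1}}{(d-1)!}=m|\Sigma|\Big(\frac p{2\pi}\Big)^{d-1}.$$

*For every $\epsilon\in(0,1)$ there is $c>0$ such that, for all large $p$,*

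$$s_j\le e^{-cp}\quad\text{if }j\le(1-\epsilon)N_p,\qquad s_j\ge\sqrt p\quad\text{if }j\ge(1+\epsilon)N_p.$$

## 3. Statistical effect of the shape of the domain

### 3.1. The size of the threshold

Theorems 2.3 and 2.4 answer **(II)**. Together with the next proposition, they also answer **(I)**.

**Proposition 3.1.** *There are $c,C>0$ such that the following hold for large $p$, with (2.3) assumed in the statements about errors.*

*(a) If $K$ is an ellipsoid and $\mathscr D$ is homogeneous, then $c_{\mathscr D}\ge c$.*

*(b) In every other case $c_{\mathscr D}\le e^{-cp}$. Moreover, for any sequence $\lambda\le e^{cp}$, with probability tending to one,*
$$\|\hat h_\lambda-u^\star\|^2>(1+c)\|\hat h_\infty-u^\star\|^2.$$

*(c) If $\mathscr D$ is homogeneous, then $c_{\mathscr D}\ge e^{-Cp}$, and the ratio of the errors tends to one in probability when $\lambda\ge e^{3Cp}$.*

By (6.1) below and the Paley–Zygmund inequality, the small-ball constants of $\Pi_p$ can be taken of polynomial size in $p$. With that choice, the threshold (1.1) is at least exponential in case (b). By the second assertion of (b), no smaller order of growth makes the actual errors agree.

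On the other hand, for a homogeneous operator any fixed $\lambda$ loses at most a factor $d$ in the limit, whatever the domain.

### 3.2. Examples

For the unit ball, $B_x$ is the unit ball of $T_x$, and the extremal ellipses are great circles. Then $|\Sigma|=2(2\pi)^{d-1}/(d-1)!$, so $\beta=1$.

Suppose next that $F$ is a facet of $K$, and that some affine map sends $K$ into $F$ and fixes $F$ pointwise. Applying this map to inscribed ellipses shows that $B_x$ is the same for $K$ and for $F$, at each relative interior point $x$ of $F$. By (6.2) below in dimension $d-1$, the facet contributes exactly $1/2$ to $\beta(K)$. This applies to all facets of a simplex or a cube, and gives the values in Theorem 2.4.

It also applies to the two ends of the cylinder $\{x_1^2+x_2^2\le1,\ |x_3|\le1\}$. On the curved side $B_x$ is a rectangle and $|B_x^\circ|=2(1-x_3^2)^{-1/2}$, which contributes $1$. In three dimensions the limiting ratios are therefore as follows.

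| Operator | Ball | Tetrahedron | Cylinder | Cube |
|---|---|---|---|---|
| $\Delta$ or $\Delta^2$ | 1 | 2 | 2 | 3 |
| $\Delta+v\cdot\nabla$, $v\neq0$ | 2 | 4 | 4 | 6 |

The invariant is not continuous in the Hausdorff metric. Every polyhedron in $\mathbb R^3$ has $\beta\ge2$, however close it is to a ball.

## 4. Extensions and limitations

The results hold, with the same $\beta(K)$, when $\mu$ has a density bounded above and below on $K$. Such a density changes each singular value by a bounded factor, and the proofs in Section 6.3 are unaffected.

The exponential bounds on singular values also hold for integer-order Sobolev norms. On $\Pi_p$, these differ from the $L_2$ norm by powers of $p$.

### 4.1. Limitations

The results are asymptotic. We do not estimate the constant $c$ in Proposition 3.1(b), so the exponential decay may not be visible at moderate degrees. The sample size condition (2.3) is sufficient, and we have not tried to optimise it.

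The target is assumed to lie in $\Pi_p$, so the comparison concerns variance only. For other targets, the approximate solutions retained by the soft penalty could reduce bias. Non-elliptic operators, non-convex domains, and convex bodies outside Assumption 2.1 are not treated.

## 5. Final remarks

A hard constraint reduces the class to the exact polynomial solutions, whose number is determined by algebra. A subexponential penalty also retains the polynomials that solve the equation to exponential accuracy, and their number is determined by the geometry of the boundary. For homogeneous elliptic equations, the two counts agree to leading order on ellipsoids only. It remains open to describe how the error passes from one value to the other when $\lambda=e^{tp}$ and $t$ increases.

## 6. Proof of results

We write $\|h\|_A$ for the supremum of $|h|$ on $A$, and $H_A$ for the support function of a convex set $A$. Constants $c,C>0$ do not depend on $p$ and may change between lines. We use four known facts.

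**Polynomial inequalities.** Markov's inequality on convex bodies [26], and the Nikolskii inequality that follows from it, state that

$$\|\nabla h\|_K\le Cp^2\|h\|_K,\qquad\|h\|_K\le Cp^d\|h\|\qquad(h\in\Pi_p).\tag{6.1}$$

**Total volume.** By [7, Theorems 1.1 and 4.1], the equilibrium measure of any convex body, which has mass $(2\pi)^d$, equals $d!\,|B_x^\circ|\,dx$. Thus

$$\int_K|B_x^\circ|\,dx=(2\pi)^d/d!.\tag{6.2}$$

**Growth and approximation.** Let $K_t=\{E(i\tau):E\in\mathcal E,\ 0\le\tau\le t\}\subset\mathbb C^d$. For $h\in\Pi_p$, the function $h\circ E$ is a trigonometric polynomial of degree at most $p$, so

$$\|h\|_{K_t}\le e^{pt}\|h\|_K.\tag{6.3}$$

By [5, 6], $K_t$ contains $\{V_K<t\}$, where $V_K$ is the Siciak extremal function. Siciak's theorem [23] says that a function holomorphic on $\{V_K<t\}$ is within $O(e^{-t'p})$ of $\Pi_p$ on $K$, for every $t'<t$. Apply the uniform boundedness principle, and then (6.1) to a telescoping series. For entire $u$, the orthogonal projection $h$ of $u$ on $\Pi_p$ then satisfies

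$$\|u-h\|_{C^{2m}(K)}\le C_{t,t'}\,e^{-t'p}\|u\|_{K_t}\qquad(0<t'<t).\tag{6.4}$$

**Ehrenpreis cutoffs.** Let a closed cube $Q$ lie in an open cube $Q^+$. For each $N\ge1$ there is $\psi\in C_c^\infty(Q^+)$, equal to $1$ on $Q$, with

$$|\partial^\gamma\psi|\le(CN)^{|\gamma|}\qquad(|\gamma|\le N),\tag{6.5}$$

where $C$ depends only on the cubes [13, Theorem 1.4.2].

### 6.1. Proof of Theorem 2.4

We express both (6.2) and $|\Sigma|$ as integrals over a single space of ellipses.

The sets used here are definable in the o-minimal structure $\mathbb R_{\rm an}$, for which we refer to [11]. A definable set splits into finitely many smooth cells, compatible with given definable subsets, on which given definable maps are smooth. Choices can be made definably. A definable subset of a cell either has interior points or has lower dimension.

We also use the multiplier rule of John [14], in the following form. Suppose that $E$ maximises a linear functional over an affine space of ellipses, subject to $E(\theta)\in K$ for $\theta$ in a compact set. Suppose that some member of the space maps this set into the interior of $K$. Then, on that space, the functional is a constant plus a finite sum $\tilde E\mapsto\sum_jg_j\cdot\tilde E(\theta_j)$, where $g_j$ is an outer normal of $K$ at $E(\theta_j)$.

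A *loaded ellipse* consists of $E\in\mathcal E$, finitely many distinct contact angles $\theta_j$ modulo $2\pi$, and nonzero outer normals $f_j$ of $K$ at $E(\theta_j)$, such that

$$\sum_jf_j=0,\qquad\sum_jf_j\cdot E(\theta_j)=1.\tag{6.6}$$

Since $f_j\cdot E(\theta)$ is maximal at $\theta_j$, we have $f_j\cdot a=A_j\cos\theta_j$ and $f_j\cdot b=A_j\sin\theta_j$ with $A_j\ge0$. The first condition in (6.6) gives $\sum A_j\cos\theta_j=0$. The second is then equivalent to $\sum A_j=1$.

Let $\tilde E\in\mathcal E$ have $\tilde E(0)=E(0)$, and let $\theta_j\neq0$. Dividing $f_j\cdot(\tilde E-E)(\theta_j)\le0$ by $1-\cos\theta_j$ gives

$$\cot(\theta_j/2)\,f_j\cdot(\tilde b-b)-f_j\cdot(\tilde a-a)\le0.\tag{6.7}$$

Equality holds exactly when $f_j$ is also normal at $\tilde E(\theta_j)$.

On any smooth family of loaded ellipses, define the one-form

$$\alpha=\sum_jf_j\cdot(\sin\theta_j\,da-\cos\theta_j\,db).$$

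To *shift* by $\theta$ is to replace $E$ by $E(\cdot+\theta)$ and $\theta_j$ by $\theta_j-\theta$. A shift by a variable $\theta$ adds $-\sum f_j\cdot E''(\theta_j)\,d\theta=d\theta$ to $\alpha$.

With $f_j$ and $\theta_j$ frozen, $E$ maximises $f_j\cdot E(\theta_j)$ over $\mathcal E$. Hence, on any smooth family,

$$f_j\cdot(da_0+\cos\theta_j\,da+\sin\theta_j\,db)=0.\tag{6.8}$$

For $x=E(0)=a_0+a$ and $\theta_j\ne0$, this can be rewritten as

$$\cot(\theta_j/2)\,f_j\cdot dx=f_j\cdot(\sin\theta_j\,da-\cos\theta_j\,db)-f_j\cdot db.\tag{6.9}$$

Let $\Sigma'=\{(x,\eta)\in K\times\mathbb R^d:H_{B_x}(\eta)=1\}$. This is a definable set of dimension $2d-1$.

**Lemma 6.1.** *For a loaded ellipse with all $\theta_j\ne0$, put $x=E(0)$ and $\eta=\sum_j\cot(\theta_j/2)f_j$. Then $\alpha=\eta\cdot dx$ and $(x,\eta)\in\Sigma'$. Every $(x,\eta)\in\Sigma'$ with $x$ interior arises from either exactly one or uncountably many loaded ellipses.*

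*Proof.* Summing (6.9) gives $\alpha=\eta\cdot dx$. Summing (6.7) shows that $b$ maximises $\eta\cdot b$ over $B_x$. Also $\eta\cdot b=\sum A_j(1+\cos\theta_j)=\sum A_j=1$.

Conversely, given $(x,\eta)$, let $E$ maximise $\eta\cdot b$ subject to $E(0)=x$. The multiplier rule applies, because the constant ellipse at $x$ is interior. The vectors $f_j=(1-\cos\theta_j)g_j$ satisfy $\sum f_j=0$ and $\sum\cot(\theta_j/2)f_j=\eta$. Finally $\sum A_j=\eta\cdot b=1$.

If two loaded ellipses give the same $(x,\eta)$, then every inequality (6.7) is an equality. So the loads of each ellipse are also normal along the other. Convex combinations of the two ellipses, and of the two measures $\sum f_j\delta_{\theta_j}$, then give uncountably many preimages. ∎

For $J\ge2$, let $\mathcal M_J$ be the set of loaded ellipses with contact angles $0=\theta_0<\dots<\theta_{J-1}<2\pi$. Put $\mathcal M=\bigcup_J\mathcal M_J$, and $\xi_0=\sum_{j\ge1}\cot(\theta_j/2)f_j$ on $\mathcal M$.

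When $x=E(0)\in S$, let $\nu$ be the unit outer normal at $x$ and $L=d\nu\ge0$ the shape operator. Write $f_0=\rho\nu$, and define

$$\xi=(\text{component of }\xi_0\text{ in }T_x)+2\rho Lb.$$

**Lemma 6.2.** *On the part of $\mathcal M$ where $x\in S$, we have $\alpha=\xi\cdot dx$ and $(x,\xi)\in\Sigma$. Every $(x,\xi)$ with $x\in S$ and $\xi$ interior to $B_x^\circ$ has either exactly one or uncountably many preimages. On cells where $x\notin S$, we have $(d\alpha)^{d-1}=0$.*

*Proof.* Summing (6.9) over $j\ge1$ gives $\xi_0\cdot dx=\alpha+2f_0\cdot db$. Since $f_0\cdot b=0$, this says

$$\alpha=\xi_0\cdot dx+2\,b\cdot df_0.$$

For $x\in S$ the right side is $\xi\cdot dx$.

In general, refine the cells so that the set of $\phi_i$ vanishing at $x$ is constant and $f_0=-\sum\rho_i\nabla\phi_i(x)$, summed over this set, with $\rho_i$ smooth. For these indices $b\cdot\nabla\phi_i(x)=0$. So $\alpha$ is again a combination of the coordinates of $dx$. Off $S$ the map $x$ has rank at most $d-2$, which proves the last assertion.

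Now fix $x\in S$, with local defining function $\phi$. On $\mathcal E_x=\{E\in\mathcal E:E(0)=x\}$ put $G=\nu\cdot a-Lb\cdot b$. Then

$$\phi(E(\theta))=\tfrac12|\nabla\phi(x)|\,G\,\theta^2+O(\theta^3),$$

so $G\ge0$. For a loaded ellipse,

$$\xi\cdot b+2\rho G=\xi_0\cdot b+2f_0\cdot a=\sum_jA_j(1+\cos\theta_j)=1.\tag{6.10}$$

Sum (6.7) over $j\ge1$ and use (6.10). For every $\tilde E\in\mathcal E_x$ we obtain

$$\xi\cdot\tilde b+\rho(G+\tilde G)+\rho L(\tilde b-b)\cdot(\tilde b-b)\le1.\tag{6.11}$$

In particular $\xi\in B_x^\circ$.

Let $\xi$ be interior to $B_x^\circ$, and put $M(t)=\max_{\mathcal E_x}(\xi\cdot b+t\sqrt G)$ for $t\ge0$. This function is convex, tends to infinity, and has $M(0)<1$. So $M(t)=1$ for exactly one $t>0$. A maximiser $E$ for this $t$ has $G>0$. With $\rho=t/(2\sqrt G)$, it also maximises the linearised functional

$$\tilde E\mapsto(\xi-2\rho Lb)\cdot\tilde b+\rho\,\nu\cdot\tilde a.$$

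Work in the affine space $\tilde E(0)=x$, $\tilde b\in T_x$. Since $G>0$, the constraints at angles near $0$ hold automatically near $E$, and may be dropped. The ellipse $x(1+\cos\theta)/2$ satisfies the other constraints strictly. As in Lemma 6.1, the multiplier rule gives loads $f_j$, $j\ge1$, whose sum is $-\rho\nu$ and whose $\xi_0$ has tangential component $\xi-2\rho Lb$. Put $f_0=\rho\nu$. The computation (6.10) gives the normalisation in (6.6), so we have a preimage.

Finally, any preimage has $G>0$ by (6.10). It also has $M(2\rho\sqrt G)=1$, by (6.10), (6.11) and $2\sqrt{G\tilde G}\le G+\tilde G$. Hence $2\rho\sqrt G=t$ for all preimages. For two preimages these inequalities must therefore be equalities. This gives $\tilde G=G$, $\tilde\rho=\rho$, $L\tilde b=Lb$, and equality in (6.7). Their convex combinations are again preimages. ∎

**Lemma 6.3.** *Consider a smooth family in $\mathcal M_J$, and a point of it where $(d\alpha)^{d-1}\neq0$. If a tangent vector $V$ lies in the kernel of $d\alpha$, then $E$, the $\theta_j$ and the $f_j$ have zero derivative along $V$.*

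*Proof.* Adjoin a shift parameter $\theta\in(0,\theta_1)$. Lemma 6.1 gives a smooth map

$$\Xi=\Big(E(\theta),\ \sum_jf_j\cot\frac{\theta_j-\theta}2\Big)\in\Sigma',$$

which pulls $\eta\cdot dx$ back to $\tilde\alpha=\alpha+d\theta$. As $\tilde\alpha\wedge(d\alpha)^{d-1}\ne0$, the space $\ker\tilde\alpha\cap\ker d\alpha$ has codimension at least $2d-1$. It contains $\ker d\Xi$, whose codimension is at most $\dim\Sigma'=2d-1$. So the two spaces coincide.

It follows that $V-\alpha(V)\partial_\theta$ annihilates $\Xi$ for every $\theta\in(0,\theta_1)$. For the second component this reads

$$\sum_j\Big[(Vf_j)\cot\frac{\theta_j-\theta}2-\frac12f_j\,\big(V\theta_j+\alpha(V)\big)\csc^2\frac{\theta_j-\theta}2\Big]=0.$$

The left side is meromorphic in $\theta$, so its polar parts vanish. Thus $Vf_j=0$ and $V\theta_j=-\alpha(V)$ for every $j$. Since $\theta_0=0$, we get $\alpha(V)=0$. The first component of $\Xi$ now gives $VE=0$. ∎

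Decompose each $\mathcal M_J$ into cells on which $(d\alpha)^{d-1}$ vanishes either identically or nowhere. Call the latter cells *full*. By Lemma 6.3 and its proof, $d\alpha$ is nondegenerate on a full cell, $\Xi$ is an immersion there, and the cell has dimension $2d-2$.

Let $\mathfrak m$ be the measure $|(d\alpha)^{d-1}|/(d-1)!$ on the full cells. It is unchanged by refinement, so it does not depend on the decomposition.

**Proposition 6.4.** *The numbers $w_J=\dfrac{(d-1)!}{(2\pi)^{d-1}}\dfrac{\mathfrak m(\mathcal M_J)}J$ satisfy*

$$\sum_{J\ge2}w_J=1,\qquad\beta(K)=\frac12\sum_{J\ge2}J\,w_J.$$

*Proof.* Equip $\Sigma'$ with the measure $|(\eta\cdot dx)\wedge(d(\eta\cdot dx))^{d-1}|/(d-1)!$. In the coordinates $x$ and $\omega=\eta/|\eta|$, it is $H_{B_x}(\omega)^{-d}\,d\omega\,dx$. By (6.2), its total mass is $(2\pi)^d/(d-1)!$.

Every loaded ellipse without a contact angle at $0$ is, in exactly one way, the shift of an element of $\mathcal M$ by some $\theta\in(0,\theta_1)$. By the area formula, cells that are not full have null image under $\Xi$. Full cells contribute countably many preimages to each point. Lemma 6.1 then shows that almost every point of $\Sigma'$ has exactly one preimage. Hence

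$$\int_{\mathcal M}\theta_1\,d\mathfrak m=\frac{(2\pi)^d}{(d-1)!}.$$

The shift by $\theta_1$ is a bijection of $\mathcal M_J$ that preserves $d\alpha$, and so preserves $\mathfrak m$. It permutes cyclically the $J$ gaps between the contact angles, whose sum is $2\pi$. Thus $\int_{\mathcal M_J}\theta_1\,d\mathfrak m=2\pi\,\mathfrak m(\mathcal M_J)/J$, which gives the first identity.

The same count of preimages, with Lemma 6.2 in place of Lemma 6.1, gives $\mathfrak m(\mathcal M)=|\Sigma|$. This is the second identity. ∎

*Proof of Theorem 2.4.* Proposition 6.4 gives $\beta\ge1$. The values for ellipsoids, simplices and cubes were computed in Section 3.2.

*Upper bound.* It suffices to show that $J\le2d$ on every full cell. Consider the $J$ linear forms $n_j:\tilde E\mapsto f_j\cdot\tilde E(\theta_j)$ on $\mathbb R^{3d}$.

Suppose they are dependent throughout the cell. On an open subset, choose a smooth nontrivial relation $\sum t_jn_j=0$. Replacing $f_j$ by $(1+st_j)f_j$, for small $s$, changes neither (6.6) nor $\alpha$. On this enlarged family $\partial_s$ lies in $\ker d\alpha$ but moves the loads, contrary to Lemma 6.3. So the $n_j$ are independent at some point of the cell.

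Adjoin the shift parameter near that point. We obtain a family of dimension $2d-1$ whose one-form is a contact form and is a combination of $da$ and $db$. The kernel of the differential of $(a_0,a,b)$ is therefore an isotropic subspace of the contact hyperplane, and has dimension at most $d-1$. So this differential has rank at least $d$. By (6.8), its rank is at most $3d-J$. Hence $J\le2d$.

*Polytopes.* By Lemma 6.2 and shift invariance, $\mathfrak m$-almost every loaded ellipse has all its contact points in $S$. After refinement, the direction of each $f_j$ is thus constant on each full cell. If $J\le d$, these directions span a proper subspace containing $\nu$, because $\sum f_j=0$. As $L=0$, the vector $\xi$ stays in a fixed proper subspace of $T_x$, and the cell cannot be full. So $J\ge d+1$.

*The case $\beta=1$.* Now $w_J=0$ for $J\ge3$, so almost every $(x,\xi)\in\Sigma$ comes from an ellipse with two opposite loads. Let $w$ be the width of $K$ in the direction $\nu$. Such an ellipse has $\theta_1=\pi$, $\nu\cdot a=w/2$, $\xi_0=0$ and $\rho=1/w$.

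Let $F_x$ be the compact set of velocities $b$ of the ellipses in $\mathcal E_x$ with $\nu\cdot a=w/2$. We have shown that $B_x^\circ\subset(2/w)LF_x$ for almost every $x$. In particular $L$ is invertible there. On the other hand, $G\ge0$ gives

$$F_x\subset B_x\subset C_x:=\{b\in T_x:Lb\cdot b\le w/2\},\qquad\text{so}\qquad B_x^\circ\supset C_x^\circ=(2/w)LC_x.$$

Hence $L>0$ and $F_x=C_x$ almost everywhere. By definability this holds on a dense open subset $S_0$ of $S$.

The function $H=H_K$ is smooth off a closed set of lower dimension, and the Gauss map is a local diffeomorphism on $S_0$. So there is a connected open cone of directions $\nu$ such that $H$ is smooth near $\pm\nu$ and $x=\nabla H(\nu)\in S_0$. The only point of $K$ with outer normal $-\nu$ is $\bar x=\nabla H(-\nu)$. Since $F_x=C_x$, the body $K$ contains the solid ellipsoid

$$\Big\{\frac{x+\bar x}2+\frac{x-\bar x}2\cos\theta+b\sin\theta:\ b\in C_x,\ \theta\in\mathbb R\Big\},$$

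whose shape operator at $x$ is $L$. Its support function has the form $y\mapsto\frac12(x+\bar x)\cdot y+\sqrt{Q_\nu(y)}$, with $Q_\nu$ a quadratic form. This function is at most $H$. It agrees with $H$ to second order at $\nu$, and to first order at $-\nu$.

It follows that $\nabla^2H(-\nu)\ge\nabla^2H(\nu)$, which is positive definite on $\nu^\perp$. So $\nu\mapsto\bar x$ has rank $d-1$, and we may shrink the cone so that $\bar x\in S_0$ as well. Exchanging $\nu$ and $-\nu$ gives $\nabla^2H(-\nu)=\nabla^2H(\nu)$. Therefore the centre $(x+\bar x)/2$ is constant on the cone.

Let $H^{\rm e}$ be the even part of $H$. The function $(H^{\rm e})^2-Q_\nu$ is nonnegative, and its derivatives of order at most two vanish at $\nu$. Its third derivatives must then vanish at $\nu$ too. So $\nabla^3(H^{\rm e})^2=0$ on the cone, and $Q_\nu$ is constant.

Thus a single ellipsoid inside $K$ shares an open piece of its boundary with $S$. Some $\phi_i$ vanishes on an open part of that piece, and by analyticity it vanishes on the whole boundary of the ellipsoid. This boundary therefore lies in $\partial K$, and $K$ is the ellipsoid. ∎

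### 6.2. Proof of Theorem 2.5

We allow complex coefficients, which does not change the singular values. By Theorem 2.4, $|\Sigma|$ is finite. Let $\omega_{d-1}$ be the volume of the unit ball of $\mathbb R^{d-1}$, and let $\mathbb B(x,r)$ denote a closed ball in $\mathbb R^d$. We first construct approximate solutions near one boundary point.

**Lemma 6.5.** *Let $x\in S$ and $0<v<|B_x^\circ|$. For every sufficiently small $r>0$ there is $c>0$ such that, for large $p$, $\Pi_p$ has a subspace of dimension at least $mv\,\omega_{d-1}(rp/2\pi)^{d-1}$ on which*

$$\|\mathscr Dh\|_K+\|h\|_{K\setminus\mathbb B(x,r)}\le e^{-cp}\|h\|_K.$$

*Proof.* In this proof, choose coordinates $z=(z',z_d)$ with $x=0$ and $K\subset\{z_d\le0\}$. Choose finitely many closed cubes $Q\subset T_x$, larger disjoint open cubes $Q^+$, and small $\delta,\eta>0$, such that

$$\overline{Q^+}\subset(1-5\eta)B_x^\circ\setminus\{0\},\qquad(1-2\delta)^{d-1}\sum|Q|>v.$$

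Put $t=r^{3/2}$ and $N=\lceil tp\rceil$. All estimates below are for $r$ small and then $p$ large. Until the last step, constants do not depend on $r$.

*Exact solutions.* For real $\xi\ne0$, the roots of $\tau\mapsto P_{2m}(i\xi,\tau)$ avoid the imaginary axis and are symmetric under $\tau\mapsto-\bar\tau$. So $m$ of them have positive real part. Fix a contour $\Gamma$ in the right half-plane that encloses these roots for all $\xi\in\bigcup\overline{Q^+}$. Set

$$w_l(\xi,s)=\oint_\Gamma\frac{\tau^le^{s\tau}\,d\tau}{p^{-2m}P(ip\xi,p\tau)},\qquad0\le l<m.$$

The denominator converges to $P_{2m}(i\xi,\tau)$. It is therefore bounded away from zero on $\Gamma$, for $\xi$ in a fixed complex neighbourhood of the cubes. By Cauchy's theorem, $\mathscr D$ annihilates $e^{ip\xi\cdot z'}w_l(\xi,pz_d)$.

For real $\xi$, the $w_l$ solve a monic differential equation in $s$ of order $m$, with bounded coefficients. Their initial data are linearly independent, since a nonzero numerator of degree less than $m$ cannot cancel all $m$ poles. By compactness this holds uniformly in $\xi$ and $p$. Gronwall's inequality gives, for $T\ge0$,

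$$\int_{-T-1}^{-T}\Big|\sum_l\zeta_lw_l(\xi,s)\Big|^2ds\ge c\,e^{-CT}\sum_l|\zeta_l|^2.\tag{6.12}$$

Take cutoffs $\psi_Q$ as in (6.5), and consider the entire solutions

$$u(z)=\sum_{Q,l,y}\zeta_{Q,l,y}\int\psi_Q(\xi)\,e^{ip\xi\cdot(z'-y)}\,w_l(\xi,pz_d)\,d\xi.$$

Here $y$ runs over the points of the lattice $\frac{2\pi}{p\,\mathrm{side}(Q)}\mathbb Z^{d-1}$ with $|y|\le(1-2\delta)r$. The number of coefficients is at least the required dimension. Normalise them by $\sum|\zeta_{Q,l,y}|^2=1$.

*Upper bounds.* A point $z=E(i\tau)\in K_t$ has $\operatorname{Re}z=E(0)+O(t^2)$ and $\operatorname{Im}z=b\sinh\tau$. For such $z$, and also for real $z$ with $z_d\le0$, we have $|w_l(\xi,pz_d)|\le e^{CN}$ on the complex neighbourhood of the cubes.

If $|z'|\ge(1-\delta)r$, then $|z'-y|\ge\delta|z'|$. Integrate by parts $N$ times in the coordinate where $z'-y$ is largest, using (6.5) and Cauchy's estimates. Since $t/r$ is small, this gives

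$$|u(z)|\le(Ct/|z'|)^N\le e^{-N}.\tag{6.13}$$

If $\operatorname{Re}z_d\le-\delta r$, then $|w_l|\le e^{CN-c\delta rp}$, and again $|u(z)|\le e^{-N}$. These two cases cover $K\setminus\mathbb B(0,r)$.

At the remaining points of $K_t$ we have $|E(0)|\le Cr$. By compactness of $\mathcal E$, the velocity $b$ is then within $o(1)$ of $B_x$ as $r\to0$. Thus $|b_d|=o(1)$, and $|\xi\cdot b'|\le1-5\eta+o(1)$ on the cubes. Altogether,

$$\|u\|_{K_t}\le e^{(1-4\eta)N},\qquad\|u\|_{K\setminus\mathbb B(0,r)}\le e^{-N}.\tag{6.14}$$

*Lower bound.* Take $T=C_0r^2p$, with $C_0$ so large that the part $|z'|\le r$ of the real slab $-T-1\le pz_d\le-T$ lies in $K$. Apply Plancherel's theorem in $z'$, then (6.12), then the orthogonality of the functions $e^{-ip\xi\cdot y}$ on $Q$. The integral of $|u|^2$ over the slab is at least $cp^{-d}e^{-CT}$. By (6.13), the part $|z'|>r$ contributes at most $Ce^{-2N}$. Since $T/N\le C_0\sqrt r$, we get $\|u\|_K\ge2e^{-\eta N}$.

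*Passage to polynomials.* Let $h$ be the projection of $u$ on $\Pi_p$. By (6.14) and (6.4) with $t'=(1-\eta)t$,

$$\|u-h\|_{C^{2m}(K)}\le C_re^{-3\eta N}.$$

Hence $\|h\|_K\ge e^{-\eta N}$, while $\|\mathscr Dh\|_K+\|h\|_{K\setminus\mathbb B(0,r)}\le e^{-2\eta N}$. The linear map $\zeta\mapsto h$ is therefore injective, and its range is the required subspace. ∎

For the opposite bound we count boundary values of polynomials. Let $\Phi$ be an analytic map from a neighbourhood of a compact set $Q\subset\mathbb R^{d-1}$ into $\partial K$. Let $A\subset\mathbb R^{d-1}$ be a symmetric convex body. We say that $\Phi$ has *type $A$* on $Q$ if, on a complex neighbourhood of $Q$,

$$|h(\Phi(y))|\le e^{pH_A(\operatorname{Im}y)}\|h\|_K\qquad\text{for all }p\text{ and all }h\in\Pi_p.$$

**Lemma 6.6.** *Let $\Phi$ have type $A$ on a closed cube $Q$, and let $\epsilon>0$. There is $c>0$ such that, for large $p$, the bound $\|h\|_{\Phi(Q)}\le e^{-cp}\|h\|_K$ holds on a subspace of $\Pi_p$ of codimension at most $(1+\epsilon)|Q||A|(p/2\pi)^{d-1}$.*

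*Proof.* Let $Q^+$ be $Q$ dilated by $1+\delta$ about its centre. Let $N=\lfloor\eta p\rfloor$, take $\psi$ as in (6.5), and suppose $\|h\|_K=1$. If $H_A(b)\le1$ and $1\le j\le N$, Cauchy's estimate on a disc of radius $j/p$ gives, on $Q^+$,

$$|\partial_b^j(h\circ\Phi)|\le j!\,(ep/j)^j\le3Np^j.$$

For $\eta$ small in terms of $\delta$, Leibniz's rule shows that $f=\psi\cdot(h\circ\Phi)$ satisfies

$$|\partial_b^Nf|\le3N(p+CN)^N\le3N((1+\delta)p)^N.$$

Let $|\xi|_A=\max\{\xi\cdot b:H_A(b)\le1\}$ be the gauge of $A$. The Fourier coefficient of $f$ on $Q^+$ at frequency $\xi$ is at most $3N((1+\delta)p/|\xi|_A)^N$ in modulus. The sum of these bounds over $|\xi|_A>(1+2\delta)p$ is exponentially small.

Require all the other coefficients to vanish. Their number is asymptotic to $|Q^+||A|((1+2\delta)p/2\pi)^{d-1}$, so it suffices to take $\delta$ small. ∎

**Lemma 6.7.** *(a) Let $x\in S$ and $\epsilon>0$. The parametrisation $\Phi$ of $S$ as a graph over $T_x$, with $\Phi(0)=x$, has type $(1+\epsilon)B_x^\circ$ near $0$.*

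*(b) Suppose that each $\phi_i\circ\Phi$ is the square of a real-analytic function. Then on every compact subset of its domain, $\Phi$ has type $A$ for some ball $A$.*

*Proof.* (a) Let $(1+\epsilon)b\in\partial B_x$, and let $E_1\in\mathcal E_x$ have this velocity. Put

$$E_0(\theta)=\frac{E_1(\theta)+\epsilon\,x(1+\cos\theta)/2}{1+\epsilon}.$$

Then $E_0(0)=x$ and $E_0'(0)=b$. Concavity gives $\phi_i(E_0(\theta))\ge c(1-\cos\theta)$ for all $i$, uniformly in $b$.

For small real $y$ and small $\tau>0$, let $E$ be the real ellipse with the same cosine coefficient as $E_0$ and with $E(i\tau)=\Phi(y+i\tau b)$. Then $E\to E_0$ as $(y,\tau)\to0$, uniformly in $b$.

Let $\phi$ define $K$ near $x$. The function $\phi\circ E_0$ has a zero of order exactly two at $0$. By Rouché's theorem, $\phi\circ E$ has exactly two zeros in a fixed small disc. These are $\pm i\tau$, since $\phi\circ\Phi=0$, so neither is real. For real $\theta$ outside that disc, modulo $2\pi$, the point $E(\theta)$ is interior to $K$. Hence $E\in\mathcal E$, and (6.3) applies with $t=\tau$.

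(b) Let $z=\Phi(y+ib)$, $\tau=|b|>0$ and $x=\Phi(y)$. Taylor's formula and the hypothesis give

$$\operatorname{Re}z=x+O(\tau^2),\qquad|\operatorname{Im}z|\le C\tau,\qquad|\nabla\phi_i(x)\cdot\operatorname{Im}z|\le C\tau\sqrt{\phi_i(x)}+C\tau^3.$$

Fix a small $\eta$, and suppose that $t=\tau/\eta\le1$. Put

$$E(\theta)=\varrho\operatorname{Re}z+\frac{\sin\theta}{\sinh t}\operatorname{Im}z,\qquad\varrho=\frac{1+\cos\theta}{1+\cosh t},$$

so that $E(it)=z$. For real $\theta$ we have $t^2\le C(1-\varrho)$ and $\sin^2\theta\le C\varrho(1-\varrho)$. Expanding $\phi_i$ about $\varrho x$ and using concavity,

$$\phi_i(E(\theta))\ge\varrho\phi_i(x)+(1-\varrho)\phi_i(0)-C\eta\sqrt{\varrho\phi_i(x)(1-\varrho)}-C\eta(1-\varrho).$$

This is nonnegative for small $\eta$. So $z\in K_{\tau/\eta}$, and (6.3) applies. ∎

**Lemma 6.8.** *For every $\epsilon>0$ there is $c>0$ such that, for large $p$, the bound $\|h\|_{\partial K}\le e^{-cp}\|h\|_K$ holds on a subspace $\mathcal F_p\subset\Pi_p$ of codimension at most $(1+\epsilon)|\Sigma|(p/2\pi)^{d-1}$.*

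*Proof.* The set $\{(x,\varsigma):x\in\partial K,\ \varsigma_i^2=\phi_i(x)\text{ for all }i\}$ is compact, subanalytic and of dimension $d-1$. By the uniformisation theorem [3, Theorem 0.1], it is the image of a compact analytic manifold of that dimension under an analytic map. So $\partial K$ is covered by finitely many sets $\Phi_j([0,1]^{d-1})$, with each $\Phi_j$ as in Lemma 6.7(b).

Discard the maps whose Jacobian vanishes identically. The remaining images form a compact set of full area, so they still cover $\partial K$. Their Jacobians are nonzero almost everywhere. Hence sets of sufficiently small area have preimages of arbitrarily small measure.

Fix $\delta>0$. At every Lebesgue point $x$ of the function $x\mapsto|B_x^\circ|$, all small cubes $Q$ centred at $0\in T_x$ give patches $\Phi(Q)$ of type $(1+\delta)B_x^\circ$, with

$$|Q||B_x^\circ|\le(1+\delta)\int_{\Phi(Q)}|B_y^\circ|\,dS(y).$$

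By Vitali's theorem, the interiors of finitely many disjoint patches cover $\partial K$ up to a compact set $R$ of arbitrarily small area. We may therefore cover the sets $\Phi_j^{-1}(R)\cap[0,1]^{d-1}$ by finitely many subcubes of total volume at most $\delta$.

Apply Lemma 6.6 to all the patches and all these subcubes, and intersect the subspaces. The total codimension is at most $(1+O(\delta))|\Sigma|(p/2\pi)^{d-1}$. ∎

*Proof of Theorem 2.5.* Apply Lemma 6.5 at the Lebesgue points of $|B_x^\circ|$, with $v$ close to $|B_x^\circ|$. Vitali's theorem gives finitely many disjoint balls whose subspaces have total dimension at least $(1-\epsilon)N_p$.

Let $h=\sum h_i$, with $h_i$ in the $i$th subspace. Each $h_i$ is exponentially small outside its own ball, so $\|h\|_K\ge\frac12\max_i\|h_i\|_K$ for large $p$. The sum of the subspaces is thus direct, and (6.1) gives $\|\mathscr Dh\|\le Cp^de^{-cp}\|h\|$ on it. The min-max principle proves the first assertion.

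For the second, put $h_j(x)=\partial_t^jh(tx)|_{t=1}\in\Pi_p$, and impose two sets of conditions on $h$:

- $h_j\in\mathcal F_p$ for $0\le j<m$, with $\epsilon/2$ in place of $\epsilon$ in Lemma 6.8;
- $h$ has zero integral over the intersection of $K$ with each cube of a grid of mesh $p^{-1/3}$.

The codimension is at most $(1+\epsilon/2)N_p+O(p^{d/3})$, and $d/3<d-1$. Let $h$ satisfy these conditions, with $\|h\|=1$. Poincaré's inequality on convex sets [21] gives

$$\|\nabla h\|^2\ge cp^{2/3}.\tag{6.15}$$

By (6.1), the derivatives of $h$ of order at most $m$ are bounded by $p^C$ on $K$. Put $\delta=e^{-cp/m}$, with $c$ from Lemma 6.8. Taylor's formula along rays gives $|h|\le p^C\delta^m$ on $K\setminus(1-4\delta)K$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $(1-3\delta)K$, supported in $(1-2\delta)K$, and with $|\partial^\gamma\chi|\le C\delta^{-|\gamma|}$ for $|\gamma|\le m$. Interpolation on balls of radius comparable to $\delta$ gives $|\partial^\gamma h|\le p^C\delta^{m-|\gamma|}$ on the support of $\nabla\chi$. So the derivatives of $(1-\chi)h$ of order at most $m$ are bounded by $p^C$ on $K$, and vanish off a set of volume $O(\delta)$. Thus $\|h-\chi h\|_{H^m(K)}=o(1)$, uniformly in $h$.

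Gårding's inequality and integration by parts now give

$$\|\chi h\|_{H^m}^2\le C|\langle\mathscr D(\chi h),\chi h\rangle|+C\le C\|\mathscr Dh\|+C\|h-\chi h\|_{H^m(K)}\|\chi h\|_{H^m}+C.$$

Hence $\|h\|_{H^m(K)}^2\le C(\|\mathscr Dh\|+1)$. With (6.15), this gives $\|\mathscr Dh\|\ge\sqrt p$ for large $p$. The min-max principle completes the proof. ∎

### 6.3. Proofs of Theorem 2.3 and Proposition 3.1

**Lemma 6.9.** *Assume (2.3). For any sequence $\lambda\in[0,\infty]$ with $k_\lambda\to\infty$, the ratio $n\|\hat h_\lambda-u^\star\|^2/(\sigma^2k_\lambda)$ tends to one in probability.*

*Proof.* Take a real orthonormal basis of $\Pi_p$ made of right singular vectors of $\mathscr D$. Let $\mathbf X$ be the $n\times q$ design matrix, and put $\mathbf G=\mathbf X^{\top}\mathbf X/n$. By (6.1), each row of $\mathbf X$ has squared norm at most $Cp^{2d}$. The matrix Chernoff inequality [25] gives

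$$\Pr(\|\mathbf G-I\|_{\rm op}>\delta)\le2q\exp(-c\delta^2n/p^{2d})\qquad(0<\delta<1).$$

So $\|\mathbf G-I\|_{\rm op}\to0$ in probability.

Let $\mathbf M=\operatorname{diag}((1+\lambda s_j^2)^{-1})$, which for $\lambda=\infty$ means the projection on the kernel. By the normal equations, the coefficient vector of $\hat h_\lambda-u^\star$ is

$$n^{-1}\big(I+\mathbf M(\mathbf G-I)\big)^{-1}\mathbf M\mathbf X^{\top}(Z_1,\dots,Z_n)^{\top}.$$

Therefore $n\|\hat h_\lambda-u^\star\|^2=\sum_{i,j}W_{ij}Z_iZ_j$, where $W\ge0$ depends only on the design. It satisfies $\|W\|_{\rm op}\le1+o_P(1)$ and $\operatorname{tr}W=(1+o_P(1))k_\lambda$.

Given the design, the off-diagonal sum has mean zero and variance at most $2\sigma^4\|W\|_{\rm op}\operatorname{tr}W$. It is thus $o_P(k_\lambda)$. The diagonal sum divided by $\operatorname{tr}W$ is a weighted average of the independent, identically distributed and integrable variables $Z_i^2$. Its largest weight tends to zero, so by truncation it converges to $\sigma^2$ in probability. ∎

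*Proof of Theorem 2.3.* Since $\log\lambda=o(p)$ and $\lambda$ is bounded below, Theorem 2.5 gives, for every $\epsilon\in(0,1)$,

$$(1-\epsilon-o(1))N_p\le k_\lambda\le(1+\epsilon)N_p+q(\lambda p)^{-2}=(1+\epsilon+o(1))N_p.$$

So $k_\lambda/N_p\to1$, and Lemma 6.9 gives the first limit. If $\ell\ge1$, the second limit follows from (2.1) and Lemma 6.9. If $\ell=0$, then $k=0$ and $\hat h_\infty=u^\star$. ∎

*Proof of Proposition 3.1.* By (2.2), it suffices to estimate $s_{k+1}$ in place of $c_{\mathscr D}$.

(a) We use the classical argument of Fischer; see [15]. Write $K=\{\phi\ge0\}$ with $\phi$ quadratic. The space $\phi^m\Pi_{p-2m}\subset\Pi_p$ has dimension $q-k$ and lies in $H_0^m(K)$. On it, Poincaré's inequality, homogeneity and ellipticity give

$$\|h\|^2\le C\|\nabla^mh\|^2\le C|\langle\mathscr Dh,h\rangle|.$$

Hence $s_{k+1}\ge1/C$.

(b) By Theorem 2.4 we have $2m\beta(K)>\ell$. Choose $\epsilon$ with $(1-\epsilon)2m\beta(K)>\ell$. Then $k+1\le(1-\epsilon)N_p$ for large $p$, so Theorem 2.5 gives $s_{k+1}\le e^{-cp}$. For $\lambda\le e^{cp}$ it also gives $k_\lambda\ge(1-\epsilon-o(1))N_p$. Lemma 6.9 and (2.1) complete the proof, after decreasing $c$.

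(c) Use the inner product in which the monomials $x^\gamma$ are orthogonal with squared norms $\gamma!$, and write $\|\cdot\|_F$ for its norm. The adjoint of $P(\partial)$ is multiplication by $P$. Bombieri's inequality [2] states that $\|Pf\|_F\ge\|P\|_F\|f\|_F$ for homogeneous polynomials. So every form $f$ has a homogeneous preimage under $\mathscr D$ of norm at most $\|f\|_F/\|P\|_F$.

Since $d^{-|\gamma|}|\gamma|!\le\gamma!\le|\gamma|!$, this right inverse has norm at most $C^p$ for the Euclidean norm of the coefficients. On $\Pi_p$, that norm is within a factor $C^p$ of the norm of $L_2(\mu)$. Hence $s_{k+1}\ge e^{-Cp}$. For $\lambda\ge e^{3Cp}$ we get $k_\lambda=k+o(1)$, and Lemma 6.9 applies. ∎
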